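# Two-Way Multiresolution Tensor Learning with Optimal Speedup

Claude

*Autonomous unpublished manuscript*

## Abstract

Spatial tensor models are costly to train on fine grids. Park et al. (2020) showed that, when gradient descent contracts with factor $\gamma$, their coarse-to-fine algorithm MRTL improves the fixed-resolution cost bound by a factor $\log\frac1{(1-\gamma)\epsilon}$. We give a two-way algorithm that keeps returning to the coarse grids. Its whole run costs a constant number of finest-grid iterations in expectation, independently of $\gamma$. In their setting, the cost of reaching error $\epsilon$ falls from $(1-\gamma)^{-3}\epsilon^{-1}$ to $(1-\gamma)^{-3/2}\log^{3/2}\frac1{1-\gamma}\cdot\epsilon^{-1}$. For every degree of spatial smoothness, we also determine up to constants the optimal cost of fixed-resolution, coarse-to-fine and unrestricted gradient methods at high accuracy. The logarithmic speedup is the best possible for coarse-to-fine methods, and our polynomially larger speedup is the best possible overall.

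## 1 Introduction

Tensor models of player tracking or ocean data attach weights to every cell of a spatial grid, so training slows down as the grid is refined. The Multiresolution Tensor Learning algorithm (MRTL) of Park et al. (2020) trains on a coarse grid, interpolates, and continues on the next grid. Their main theorem (Theorem 5.5) says that this removes a logarithm from the cost bound.

The remaining obstacle is conditioning. Let $\kappa=(1+\gamma)/(1-\gamma)$. A large $\kappa$ forces a finer final grid, and it also forces more iterations on that grid. Momentum reduces the number of these iterations to about $\sqrt\kappa$. We show that a coarse-to-fine method can do no better.

In this paper we remove that factor using two ideas. First, a smooth solution has little energy at fine scales, so those scales can be penalized heavily at little cost in accuracy. The penalty makes them well conditioned. Second, we update the scales in random order, choosing each according to its own condition number. Almost all iterations then take place on coarse grids.

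The table shows the case studied by Park et al., where a grid with $D$ cells approximates the solution within $M/D$. In their normalization $M=O(\kappa)$.

| Method | Cost in units of $M/\epsilon$ |
|---|---|
| Fixed-resolution gradient descent (Park et al.) | $O(\kappa^2\log(M/\epsilon))$ |
| MRTL (Park et al.) | $O(\kappa^2)$ |
| Accelerated multilevel Monte Carlo (Paing & Jacot, 2026) | $O(\kappa^{5/4}\log(M/\epsilon))$ |
| Best fixed-resolution method (Lemma 5.4) | $\Theta(\kappa\log(M/\epsilon))$ |
| Best coarse-to-fine method (Lemma 5.4) | $\Theta(\kappa)$ |
| **Best method: Algorithm 1 (Theorem 5.5)** | $\Theta(\kappa^{1/2}\log^{3/2}\kappa)$ |

Our contributions are:

- an algorithm whose expected cost is at most that of 96 gradient calls on its finest grid, for every $\kappa$;
- a convergence theorem that needs smoothness of the solution only, with no assumption that coarse gradients approximate fine ones;
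- matching lower bounds against randomized algorithms, which hold already for ridge regression.

## 2 Related Work

**Multiresolution methods.** Coarse-to-fine training is nested iteration in the sense of multigrid (Hackbusch, 1985). Chow & Tsitsiklis (1991) analyzed it for the contractions of dynamic programming. Weissmann et al. (2022) prove a logarithmic saving for general linearly convergent methods. Richardson et al. (2025) treat constrained problems with Lipschitz solutions, and Ardestani-Jaafari et al. (2026) allocate accelerated iterations among levels. These schedules move only from coarse to fine. Multigrid cycles and subspace correction (Xu, 1992) do revisit coarse grids, and can need only a bounded number of fine iterations. Such guarantees rest on properties of the operator, such as ellipticity or compactness. Our Hessians may couple the scales arbitrarily.

**Gradients of tunable accuracy.** The best previous bound we know for the present problem is due to Paing & Jacot (2026). They treat each level as an arbitrary approximation of the gradient. The table entry is their accelerated bound when gradient error $\delta$ costs $M/\delta$. Their model does not require nested grids, and in it they prove a lower bound of order $\kappa M/\epsilon$. We get below that bound by using the fact that coarse objectives are restrictions of the fine one.

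**Coordinate methods and lower bounds.** Our inner solver is accelerated coordinate descent with square-root sampling (Allen-Zhu et al., 2016; Nesterov & Stich, 2017), implemented as in Lee & Sidford (2013). Szlendak et al. (2023) view progressive training as randomized coordinate descent. Damping only the fine scales is familiar from spectral viscosity (Tadmor, 1989). The new ingredient in the algorithm is the penalty schedule. Our hard instances modify the chain quadratic of Nesterov (2004). Random rotations are a standard tool for randomized lower bounds at a single resolution (Woodworth & Srebro, 2016; Simchowitz, 2018; Dereziński et al., 2026).

## 3 Tensor Models for Spatial Data

### 3.1 Full Rank and Low Rank Models

Let $V_r$ be the space of weights that are constant on each of $D_r=2^r$ equal cells. Each grid is obtained by halving the cells of the previous one. We use the $L^2$ norm, so nearest neighbor interpolation is the inclusion $V_r\subset V_{r+1}$. Let $\Pi_r$ be the orthogonal projection onto $V_r$, and put

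$$\Delta_l=\Pi_l-\Pi_{l-1},\qquad \Pi_{-1}=0.$$

We call the range of $\Delta_l$ *block $l$*. The Haar transform splits a vector of $V_l$ into its blocks in $O(D_l)$ operations.

The full rank model of Park et al. applies an activation to a linear function of the weights. Its objective has the form

$$f(w)=\ell(Xw)+\tfrac12\langle w,Hw\rangle. \tag{1}$$

Here $Xw\in\mathbb R^N$ lists the pre-activations, $\ell$ combines activation and loss, and the symmetric operator $H$ collects the ridge and spatial regularizers. The low rank model has the same form in one spatial factor when the other factors are held fixed. Non-spatial modes, rank and order multiply all costs by a common factor, which we omit.

The objective at resolution $r$ is the restriction of $f$ to $V_r$. For the loss, this holds when coarse features are sums of fine ones, as Park et al. observe for one-hot features. For the regularizer, it means summing the kernel over cells.

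### 3.2 Contraction and Cost

As in their complexity theorem, we assume that $F=I-\eta\nabla f$ is a $\gamma$-contraction. Then $f$ is $\mu$-strongly convex and $L$-smooth, with

$$\mu=(1-\gamma)/\eta,\qquad L=(1+\gamma)/\eta,\qquad \kappa=L/\mu.$$

Increasing $\gamma$ if needed, we take $\kappa\ge2$. Let $w_\star$ be the minimizer and $f_\star=f(w_\star)$.

A *call at resolution $r$* returns $\Pi_r\nabla f(w)$ at a chosen point $w$ and costs $D_r$. MRTL makes such calls with $w\in V_r$. We allow $w$ to have finer components too. This freedom strengthens the lower bounds. For the upper bound, Lemma 4.1 shows that our calls really have this cost for every model (1), up to a constant factor.

## 4 Two-Way Multiresolution Tensor Learning

### 4.1 Multiscale Regularization

Let $J=\lceil\log_4\kappa\rceil$. For $0\le i<J$ define

$$\omega_i=\min\{(i+3)^2,\ (J-i)^2,\ J\},\qquad \lambda_i=L\,\omega_i^2\,4^{-i},$$

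and put $\lambda_i=0$ for $i\ge J$. Stage $r$ minimizes

$$g_r(w)=f(w)+\frac12\sum_{l=0}^r\lambda_{r-l}\|\Delta_lw\|^2,\qquad w\in V_r .$$

Since $\omega_{i+1}\le2\omega_i$, the sequence $\lambda_i$ is nonincreasing. Therefore

$$f\le g_r\le g_{r-1}\quad\text{on }V_{r-1}. \tag{2}$$

The factor $4^{-i}$ alone would give each of the top $J$ resolutions an equal share of the work. The weights $\omega_i$ make these shares summable.

### 4.2 Multiresolution

**Algorithm 1: Two-way MRTL**

*Input:* $\mu$, $L$ and a final resolution $R$. Set $w^{(-1)}=0$.

For $r=0,\dots,R$:

1. For $0\le l\le r$, put $\mu_l=\mu+\lambda_{r-l}$, $L_l=L+\lambda_{r-l}$ and $\kappa_l=L_l/\mu_l$.
2. Put $Z=\sum_l\sqrt{\kappa_l}$, $\tau=1/Z$ and $y=z=w^{(r-1)}$.
3. Repeat the following $(R-r+2)\lceil Z\rceil$ times. Draw $l$ with probability $p_l=\sqrt{\kappa_l}/Z$, and set
$$x=\frac{y+\tau z}{1+\tau},\qquad \delta=\Delta_l\nabla g_r(x),$$
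$$y\leftarrow x-\frac{\delta}{L_l},\qquad z\leftarrow(1-\tau)z+\tau x-\frac{\delta}{\sqrt{\mu_lL_l}}.$$
4. Set $w^{(r)}=y$.

*Output:* $w^{(R)}$.

**When to finegrain.** The stage lengths are fixed in advance. They use no information about the smoothness of $w_\star$.

**How to return to a coarse grid.** A step on block $l$ needs one call at resolution $l$. The finer blocks enter through cached quantities.

**Lemma 4.1.** *For an objective of the form (1), a step on block $l$ can be carried out with the work of two gradient evaluations of $f|_{V_l}$ and $O(N+D_l)$ further operations. Starting stage $r$ takes $O(N+D_r)$ operations.*

## 5 Theoretical Analysis

All proofs are in Appendix A. Constants in $O$, $\Omega$ and $\Theta$ depend only on the smoothness exponent $s$ defined below, unless stated otherwise.

### 5.1 Convergence

We start from the known rate of the inner solver.

**Lemma 5.1** (after Allen-Zhu et al., 2016; Nesterov & Stich, 2017)**.** *Let $g$ be defined on an orthogonal sum of blocks. Suppose that $g(w)-\frac12\sum_l\mu_l\|\Delta_lw\|^2$ is convex and that $g$ is $L_l$-smooth along block $l$, where $0<\mu_l\le L_l$. After $t$ repetitions of the update in step 3, started from $y=z=y_0$,*

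$$\mathbb E\,g(y)-\min g\le2e^{-t/Z}\,\big(g(y_0)-\min g\big).$$

Our only spatial assumption is the following.

**Definition 5.2 (Spatial smoothness).** The problem is *$(s,M)$-smooth*, for $s>0$, if $\|w_\star\|\le M$ and $\|w_\star-\Pi_rw_\star\|\le MD_r^{-s}$ for all $r\ge0$.

Lipschitz weights have $s=1$ on a line and $s=1/2$ on a court or a map. The corresponding definition of Park et al. concerns the coarse *minimizers*. Ours concerns only the projections of $w_\star$ and is weaker, since a coarse minimizer can be about $\sqrt\kappa$ times farther from $w_\star$ than the projection is.

Put

$$\Lambda_s=\begin{cases}1,&s<1,\\ (\log_2\kappa)^{3/2},&s=1,\\ \kappa^{(s-1)/(2s)},&s>1.\end{cases}$$

**Theorem 5.3.** *Let $\mathcal E_{-1}=\|w_\star\|^2$ and, for $r\ge0$,*

$$\mathcal E_r=\|w_\star-\Pi_rw_\star\|^2+\sum_{l=0}^r\frac{\lambda_{r-l}}L\|\Delta_lw_\star\|^2 .$$

*The output of Algorithm 1 satisfies*

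$$\mathbb E\|w^{(R)}-w_\star\|^2\le\kappa\sum_{j=0}^{R+1}2^{-j(j+1)/2}\,\mathcal E_{R-j}.$$

*If the problem is $(s,M)$-smooth, the right side is $O\big(\kappa M^2(\Lambda_s/D_R)^{2s}\big)$.*

### 5.2 Computational Complexity

Consider adaptive randomized algorithms that know $\mu,L,s,M,\epsilon$ and access $f$ through calls. An algorithm is *$\epsilon$-accurate* if its output $\hat w$ satisfies $\mathbb E\|\hat w-w_\star\|^2\le\epsilon^2$ on every $(s,M)$-smooth problem. Let $\mathcal C_{\rm all}$ be the least worst-case expected cost of such an algorithm.

Define $\mathcal C_{\rm fixed}$ in the same way for algorithms that use one resolution, chosen in advance. Define $\mathcal C_{\rm oneway}$ for algorithms whose resolution never decreases. This last class contains MRTL with any gradient-based optimizer and finegraining rule. Write

$$D_\epsilon=(\sqrt\kappa\,M/\epsilon)^{1/s}.$$

The *high-accuracy regime* means $\kappa\ge C_s$ and $M/\epsilon\ge\kappa^{C_s}$, for a sufficiently large constant $C_s$. We first determine the two baselines.

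**Lemma 5.4.** *In the high-accuracy regime,*

$$\mathcal C_{\rm fixed}=\Theta\big(\sqrt\kappa\,\log(M/\epsilon)\,D_\epsilon\big),\qquad \mathcal C_{\rm oneway}=\Theta\big(\sqrt\kappa\,D_\epsilon\big).$$

The upper bounds here are a routine combination of acceleration, Céa's lemma and nested iteration. The lower bounds show that coarse-to-fine training gains exactly a logarithm. Our main theorem shows what returning to the coarse grids adds.

**Theorem 5.5.** *Algorithm 1 has expected cost at most $96D_R$. For all $s>0$, $\kappa\ge2$ and $0<\epsilon\le M$, a suitable $R$ makes it $\epsilon$-accurate at expected cost $O(\Lambda_sD_\epsilon)$. In the high-accuracy regime this is optimal: $\mathcal C_{\rm all}=\Theta(\Lambda_sD_\epsilon)$. The optimal speedup over fixed resolution in that regime is therefore*

$$\frac{\mathcal C_{\rm fixed}}{\mathcal C_{\rm all}}=\Theta\Big(\log\frac M\epsilon\Big)\cdot\begin{cases}\sqrt\kappa,&s<1,\\ \sqrt\kappa/\log^{3/2}\kappa,&s=1,\\ \kappa^{1/(2s)},&s>1.\end{cases}$$

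Finally we specialize to the hypotheses in Appendix A.2 of Park et al., with mesh width $1/D_r$. Their bound for MRTL is $O(\kappa^3/\epsilon)$.

**Corollary 5.6.** *Suppose that $\|F(0)\|\le C$, and that there are maps $F^{(r)}$ with values in $V_r$ such that $\|F(w)-F^{(r)}(w)\|\le(C_1+\gamma C_2\|w\|)/D_r$. For $\epsilon\le1$, Algorithm 1 reaches mean squared error $\epsilon^2$ at expected cost $O(\kappa^{3/2}\log^{3/2}\kappa\,/\epsilon)$, with a constant depending only on $C,C_1,C_2$.*

The lower bounds above are for the class of Definition 5.2. We do not claim them for the smaller class in this corollary.

## 6 Conclusion and Future Work

A scale-dependent penalty moves the slow part of training onto coarse grids. This turns the logarithmic speedup of MRTL into one that also grows polynomially with the condition number. A single schedule attains the optimal rate for every smoothness exponent.

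Like the theorem it improves, our analysis assumes exact gradients and a contraction. It does not cover joint nonconvex training of all CP factors, and we report no experiments. Open directions include 1) a local version for that nonconvex problem, 2) minibatch gradients, for which the caches of Lemma 4.1 need a substitute, and 3) a deterministic schedule with the same cost.

## Appendix A: Theoretical Analysis

### A.1 Convergence Analysis

**Proof of Lemma 5.1.** Let $u$ minimize $g$. Define

$$\|w\|_*^2=\sum_l\mu_l\|\Delta_lw\|^2,\qquad \Phi=g(y)-g(u)+\tfrac12\|z-u\|_*^2 .$$

Write $G=\nabla g(x)$ and $\bar z=(1-\tau)z+\tau x$. Since $p_l\mu_l/\sqrt{\mu_lL_l}=\tau$, averaging one step over $l$ gives

$$\mathbb E\,\tfrac12\|z^+-u\|_*^2=\tfrac12\|\bar z-u\|_*^2-\tau\langle G,\bar z-u\rangle+\sum_l\frac{p_l}{2L_l}\|\Delta_lG\|^2 .$$

Block smoothness gives

$$\mathbb E\,g(y^+)\le g(x)-\sum_l\frac{p_l}{2L_l}\|\Delta_lG\|^2 .$$

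From $\tau(z-x)=x-y$ we get $\tau(\bar z-u)=(1-\tau)(x-y)+\tau(x-u)$. Add the two displays and use convexity of $\|\cdot\|_*^2$:

$$\begin{aligned}\mathbb E\,\Phi^+\le{}&(1-\tau)\Big[g(x)+\langle G,y-x\rangle-g(u)+\tfrac12\|z-u\|_*^2\Big]\\&+\tau\Big[g(x)+\langle G,u-x\rangle+\tfrac12\|x-u\|_*^2-g(u)\Big].\end{aligned}$$

The first bracket is at most $\Phi$ by convexity. The second is at most zero by strong convexity. Thus $\mathbb E\,\Phi^+\le(1-\tau)\Phi$. Initially $\Phi\le2(g(y_0)-g(u))$, again by strong convexity. ∎

**Proof of Theorem 5.3.** The function $g_r$ satisfies the hypotheses of Lemma 5.1 with the constants of step 1. Stage $r$ therefore multiplies its expected optimality gap by at most $2e^{-(R-r+2)}\le2^{-(R-r+1)}$. Since $f$ is $L$-smooth and $\nabla f(w_\star)=0$,

$$f_\star\le\min g_r\le g_r(\Pi_rw_\star)\le f_\star+\tfrac L2\mathcal E_r .$$

Let $e_r=\mathbb E\,g_r(w^{(r)})-f_\star$, and let $e_{-1}=f(0)-f_\star\le\frac L2\mathcal E_{-1}$. Using (2),

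$$e_r\le\tfrac L2\mathcal E_r+2^{-(R-r+1)}e_{r-1}. \tag{3}$$

Unrolling gives $e_R\le\frac L2\sum_{j=0}^{R+1}2^{-j(j+1)/2}\mathcal E_{R-j}$. The first claim follows from $\frac\mu2\|w-w_\star\|^2\le f(w)-f_\star\le g_R(w)-f_\star$.

For an $(s,M)$-smooth problem, $\|\Delta_lw_\star\|\le M2^{-s(l-1)}$ for all $l\ge0$. Hence, for $r\ge-1$,

$$\mathcal E_r\le M^24^{-sr}\Big(1+4^s\sum_{i<J}\omega_i^24^{(s-1)i}\Big).$$

We bound the inner sum in three cases.

- If $s<1$, then $\omega_i\le(i+3)^2$ shows that it is $O(1)$.
- If $s=1$, then $\omega_i\le J$ shows that it is at most $J^3$.
- If $s>1$, then $\omega_i\le(J-i)^2$ shows that it is $O(4^{(s-1)J})=O(\kappa^{s-1})$.

In each case $\mathcal E_r=O(M^24^{-sr}\Lambda_s^{2s})$. The second claim follows because $\sum_j2^{-j(j+1)/2}4^{sj}$ converges. ∎

### A.2 Computational Complexity Analysis

#### Upper bounds

**Proof of Lemma 4.1.** Put $\rho=(1-\tau)/(1+\tau)$, which is positive because $Z>1$. After $t$ steps of a stage, represent

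$$y=a+\rho^tb,\qquad z=a-\rho^tb,$$

with $a$ and $b$ stored by blocks. Then $x=a+\rho^{t+1}b$ and $(1-\tau)z+\tau x=a-\rho^{t+1}b$. So a step only adds scalar multiples of $\delta$ to $a$ and $b$.

For $u\in\{a,b\}$, cache $Xu$ and the vectors $\Delta_jH(I-\Pi_j)u$ for $j\le r$. We have

$$\Delta_l\nabla f(x)=\Delta_lX^*\nabla\ell(Xx)+\Delta_lH\Pi_lx+\Delta_lH(I-\Pi_l)x .$$

The caches supply $Xx$ and the last term. The rest needs one evaluation of $\nabla\ell$, one product with $\Pi_lX^*$ and one with $\Pi_lH\Pi_l$.

To update the caches, compute $X\delta$ and $\Pi_lH\delta$. These are products at resolution $l$, since $\delta\in V_l$. The cached vectors with $j\ge l$ do not change. Those with $j<l$ change by multiples of $\Delta_jH\delta$, and they have at most $D_l$ entries in total for each $u$.

A new stage sets $a\leftarrow y$ and $b\leftarrow0$. Its caches follow from the old ones by linearity. ∎

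**Proof of the upper bound in Theorem 5.5.** In stage $r$, write $i=r-l$. If $i<J$, then $\sqrt{\kappa_l}\le\sqrt{1+L/\lambda_i}\le1+2^i/\omega_i$. Otherwise $\sqrt{\kappa_l}=\sqrt\kappa\le2^J$. Also

$$\sum_{i<J}\frac1{\omega_i}\le\sum_{j\ge3}j^{-2}+\sum_{j\ge1}j^{-2}+1<4 .$$

It follows that

$$\sum_{l\le r}\sqrt{\kappa_l}\,D_l\le D_r\Big(\sum_{i<J}2^{-i}+\sum_{i<J}\frac1{\omega_i}+\sum_{i\ge J}2^{J-i}\Big)\le8D_r .$$

A step thus has expected cost at most $8D_r/Z$. Since $\lceil Z\rceil\le2Z$, the total expected cost is at most

$$16\sum_{r\le R}(R-r+2)D_r\le96D_R .$$

By Theorem 5.3, some $R$ with $D_R=O(\Lambda_sD_\epsilon)$ gives $\epsilon$-accuracy. ∎

**Proof of Corollary 5.6.** Contraction gives $\|w_\star\|\le C/(1-\gamma)\le C\kappa$. Since $F(w_\star)=w_\star$ and $F^{(r)}(w_\star)\in V_r$,

$$\|w_\star-\Pi_rw_\star\|\le\|F(w_\star)-F^{(r)}(w_\star)\|\le(C_1+C_2C\kappa)/D_r .$$

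Apply the upper bound with $s=1$ and $M=(1+C+C_1+C_2C)\kappa$. ∎

**Proof of the upper bounds in Lemma 5.4.** Apply Lemma 5.1 to $f|_{V_r}$, treating $V_r$ as a single block, so that $Z=\sqrt\kappa$.

At a fixed resolution $R$, $t$ steps from zero give squared error at most $\kappa M^2(D_R^{-2s}+2e^{-t/\sqrt\kappa})$. So $D_R=O(D_\epsilon)$ and $t=O(\sqrt\kappa\log(M/\epsilon))$ suffice.

For a one-way method, run $(R-r+2)\lceil\sqrt\kappa\rceil$ steps at each resolution $r\le R$, with warm starts. Then (3) holds with the penalties removed. The squared error is $O(\kappa M^2D_R^{-2s})$ and the cost is $O(\sqrt\kappa D_R)$. ∎

#### Two lemmas for the lower bounds

A *chain* consists of:

- mutually orthogonal $d$-dimensional subspaces $E_1,\dots,E_m$, called nodes, each contained in one block and identified with $\mathbb R^d$;
- amplitudes $t_1,\dots,t_m>0$;
- orthogonal $d\times d$ matrices $O_1,\dots,O_m$.

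Fix a unit vector $v_0\in\mathbb R^d$ and put $v_i=O_iv_{i-1}$. Let $w_i$ be the component of $w$ in $E_i$. Put $u_i=w_i/t_i$ and $u_0=v_0$. Define

$$h(w)=\frac12\sum_{i=1}^mc_i\|u_i-O_iu_{i-1}\|^2,\qquad c_1=\frac L8t_1^2,\quad c_i=\frac L8\min(t_{i-1},t_i)^2\ \ (2\le i\le m),$$

and set $c_{m+1}=0$. Our hard objectives are $\frac\mu2\|w\|^2$ plus the functions $h$ of one or more chains on mutually orthogonal nodes. They are ridge regressions, and so have the form (1). The component of the gradient at node $i$ is

$$\mu w_i+t_i^{-1}\big[c_i(u_i-O_iu_{i-1})+c_{i+1}(u_i-O_{i+1}^\top u_{i+1})\big]. \tag{4}$$

The first lemma describes the minimizer.

**Lemma A.1.** *Such an objective has Hessian between $\mu I$ and $LI$, so $F$ is a $\gamma$-contraction. Its minimizer vanishes off the nodes and equals $t_iz_iv_i$ at node $i$, where $1\ge z_1\ge\dots\ge z_m>0$ do not depend on the matrices. Moreover:*

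*(a) if $\big(\sum_it_i^2\big)\big(\sum_it_i^{-2}\big)\le\kappa/32$, then $z_m\ge1/2$;*

*(b) if all $t_i$ are equal and $\kappa\ge16$, then $z_m\ge e^{-4m/\sqrt\kappa}$.*

*Proof.* The quadratic form of $\nabla^2h$ is nonnegative and at most

$$2\sum_i(c_i+c_{i+1})\|u_i\|^2\le\frac L2\sum_i\|w_i\|^2 .$$

Since $\mu\le L/2$, the Hessian bound follows.

Substitute $u_i=z_iv_i$ in (4), with $z_0=1$. All components vanish exactly when

$$z_{i-1}=z_i+\frac\mu{c_i}\sum_{l\ge i}t_l^2z_l\qquad(1\le i\le m). \tag{5}$$

Running this linear recursion backward from a positive $z_m$ and rescaling gives a positive decreasing solution with $z_0=1$.

For (a), note that $\sum_i1/c_i\le(16/L)\sum_it_i^{-2}$. Summing (5) gives

$$1-z_m\le\frac{16}\kappa\Big(\sum_it_i^2\Big)\Big(\sum_it_i^{-2}\Big)\le\frac12 .$$

For (b), put $\theta=1+4/\sqrt\kappa\le2$. If $z_l\le z_m\theta^{m-l}$ for all $l\ge i$, then (5) gives

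$$z_{i-1}\le z_m\theta^{m-i}\Big(1+\frac8\kappa\cdot\frac\theta{\theta-1}\Big)\le z_m\theta^{m-i+1}.$$

By induction, $1=z_0\le z_m\theta^m\le z_me^{4m/\sqrt\kappa}$. ∎

The second lemma says that random matrices must be traversed one after another. In a *round*, a procedure selects some of the matrices, which it is said to *touch*. For each selected $O_i$ it chooses two vectors $x_i,y_i$. It then receives all the products $O_ix_i$ and $O_i^\top y_i$. By (4), one round suffices to answer a call.

**Lemma A.2.** *Let $O_1,\dots,O_m$ be independent Haar orthogonal matrices, with $d\ge20m^2q$ and $q\ge1$. Suppose that an adaptive procedure makes at most $q$ rounds. Suppose also that it makes fewer than $m$ rounds from the first one touching $O_1$ onward, counting that round. Let $\mathcal T$ be its transcript, including its independent random seed. For every event $A$ and vector $\hat v$ determined by $\mathcal T$,*

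$$\mathbb E\big[\|\hat v-v_m\|^2\,\mathbf 1_A\big]\ge\Pr(A)-\tfrac14 .$$

*Proof.* Reveal the products one at a time. At any moment, $O_i$ is known on a subspace $U_i$ of dimension at most $2q$, with image $U_i'$. By invariance of Haar measure, the restrictions $O_i:U_i^\perp\to U_i'^\perp$ are conditionally independent, uniformly random isometries.

Let $\bar O_i$ equal $O_i$ on $U_i$ and zero on $U_i^\perp$. The conditional mean of $v_i$ is then

$$\xi_i=\bar O_i\cdots\bar O_1v_0,\qquad\text{and}\qquad\|\xi_i\|\le\|\xi_{i-1}\|\le1 .$$

An informative product with $O_l$ adds a matrix $yx^\top$ to $\bar O_l$, with unit vectors $x\perp U_l$ and $y\perp U_l'$. For a forward product, $x$ is already determined and $y$ is uniform on the sphere of $U_l'^\perp$. For a transposed product, $y$ is determined and $x$ is uniform on the sphere of $U_l^\perp$.

For $i>l$, this changes $\xi_i$ by $By\,\langle x,\xi_{l-1}\rangle$, where $B=\bar O_i\cdots\bar O_{l+1}$ has norm at most one and rank at most $2q$. The change has conditional mean zero. Its conditional second moment is at most $2q/(d-2q)$: use $\mathbb E\|By\|^2\le2q/(d-2q)$ in the forward case, and $\mathbb E\langle x,\xi_{l-1}\rangle^2\le1/(d-2q)$ in the transposed case.

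Number the rounds from the first that touches $O_1$, or from the end of the run if none does. Append empty rounds so that exactly $m-1$ are numbered. Let $\phi_t$ be the expectation of $\|\xi_{t+1}\|^2$ after round $t$. Before round 1 we have $\bar O_1=0$, so $\phi_0=0$.

All query vectors of round $t$ are fixed at its start, so we may reveal the answers in any order. First reveal those involving $O_l$ with $l\ge t+1$. This leaves $\xi_t$ unchanged, and afterwards $\|\xi_{t+1}\|\le\|\xi_t\|$. Then reveal the remaining answers, of which there are at most $2m$. Each adds to $\xi_{t+1}$ a martingale increment of the kind bounded above. Therefore

$$\phi_t\le\phi_{t-1}+\frac{4mq}{d-2q},\qquad\text{so}\qquad\phi_{m-1}\le\frac{4m^2q}{d-2q}\le\frac14 .$$

Finally, $\mathbb E[\|\hat v-v_m\|^2\mid\mathcal T]\ge1-\|\xi_m\|^2$. Multiply by $\mathbf 1_A$ and take expectations. ∎

#### Lower bounds

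We draw the instance at random. An $\epsilon$-accurate algorithm remains so on average, and its average cost is at most its worst-case expected cost. We may assume that it halts almost surely.

Put $b_l=(1-4^{-s})^{1/2}M2^{-sl}$. If $\|\Delta_lw_\star\|\le b_l$ for all $l$, the problem is $(s,M)$-smooth. Let $k$ be the largest integer with $b_k\ge8\epsilon$, and let $j_*$ be the largest integer with $2^{sj_*}\le\sqrt\kappa/12$. Put $\beta_j=8\epsilon\,2^{-sj}$. Then

$$\beta_j\le b_{k+j},\qquad D_k=\Theta\big((M/\epsilon)^{1/s}\big),\qquad D_{k+j_*}=\Theta(D_\epsilon).$$

In the first two constructions, the number of nodes and the dimension $d$ required by Lemma A.2 are bounded by a power of $\kappa$ that depends only on $s$. Every block used has dimension at least $D_k/2$. So the nodes fit in the high-accuracy regime.

**Proof of the lower bound in Theorem 5.5.** Choose

$$\mathcal J=\begin{cases}\{j_*\},&s<1,\\ \{j:\ j_*/2<j\le j_*\},&s=1,\\ \{1\},&s>1,\end{cases}\qquad \alpha=\frac{8\epsilon}{\sqrt{|\mathcal J|}},\qquad n_j=\Big\lfloor\frac{\sqrt\kappa\,\beta_j}{12\,\alpha}\Big\rfloor .$$

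For $j\in\mathcal J$ we have $j\ge1$ and $12/\sqrt\kappa\le\beta_j/\alpha\le1$. In particular $n_j\ge1$.

Use one chain for each $j\in\mathcal J$. It starts with $n_j$ nodes of amplitude $\beta_j/\sqrt{n_j}$ in block $k+j$, with independent Haar matrices. It ends with one node of amplitude $\alpha$ in block $k$, with the identity matrix.

The minimizer has norm at most $\beta_j$ in block $k+j$, and at most $\alpha\sqrt{|\mathcal J|}=8\epsilon$ in block $k$. So the problem is $(s,M)$-smooth. Lemma A.1(a) applies to each chain, because

$$(\beta_j^2+\alpha^2)\Big(\frac{n_j^2}{\beta_j^2}+\frac1{\alpha^2}\Big)\le2\Big(\frac\kappa{144}+1\Big)\le\frac\kappa{32}.$$

Let $N_j$ count the calls at resolution $k+j$ or higher, and let $A_j=\{N_j<n_j\}$. By (4), only these calls touch the random matrices of chain $j$. Stop the algorithm just before the $n_j$-th such call, and regard the other chains as part of its seed. On $A_j$ the stopped run is the full run.

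Apply Lemma A.2 with $m=q=n_j$. The minimizer at the last node is a fixed multiple of $v_{n_j}$, of length at least $\alpha/2$. So this node contributes at least $\frac{\alpha^2}4(\Pr(A_j)-\frac14)$ to the mean squared error. Summing over $j$,

$$\epsilon^2\ge16\epsilon^2\Big(\frac1{|\mathcal J|}\sum_{j\in\mathcal J}\Pr(A_j)-\frac14\Big).$$

Hence $\sum_j\Pr(N_j\ge n_j)\ge|\mathcal J|/2$.

Since $D_r\ge\frac12\sum_{l\le r}D_l$, the cost of a run is at least $\frac12\sum_jN_jD_{k+j}$. Its expectation is therefore at least

$$\frac{|\mathcal J|}4\min_{j\in\mathcal J}n_jD_{k+j}\ \ge\ \frac{\sqrt\kappa\,|\mathcal J|^{3/2}D_k}{96}\,\min_{j\in\mathcal J}2^{(1-s)j}.$$

This has order $\kappa^{1/(2s)}D_k$ for $s<1$, order $\sqrt\kappa\,(\log\kappa)^{3/2}D_k$ for $s=1$, and order $\sqrt\kappa\,D_k$ for $s>1$. In each case it is $\Theta(\Lambda_sD_\epsilon)$. ∎

**Proof of the one-way lower bound in Lemma 5.4.** Put $\alpha=8\epsilon$ and $n=\lfloor\sqrt\kappa/24\rfloor$. Use a single chain. Its first node has amplitude $\beta_{j_*}$ and lies in block $k+j_*$. It is followed by $2n$ nodes of amplitude $\alpha/\sqrt{2n}$ in block $k$. The matrices $O_1,\dots,O_{n+1}$ are independent Haar, and the rest are identities.

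The problem is $(s,M)$-smooth. Lemma A.1(a) applies, because

$$(\beta_{j_*}^2+\alpha^2)\Big(\frac1{\beta_{j_*}^2}+\frac{4n^2}{\alpha^2}\Big)\le2\Big(\frac\kappa{144}+\frac\kappa{144}\Big)\le\frac\kappa{32}.$$

Let $A$ be the event that the total cost is less than $nD_{k+j_*}$, and stop the algorithm before it reaches that cost. Calls below resolution $k$ touch no matrix, so the stopped run has at most $q=n2^{j_*}$ rounds.

Only calls at resolution $k+j_*$ or higher touch $O_1$. After the first of them, a one-way algorithm pays at least $D_{k+j_*}$ for every call. So there are fewer than $n$ rounds from that call onward, and Lemma A.2 applies with $m=n+1$.

At each of the last $n$ nodes, the minimizer is a fixed multiple of $v_{n+1}$ with squared length at least $\alpha^2/(8n)$. Thus

$$\epsilon^2\ge8\epsilon^2\big(\Pr(A)-\tfrac14\big),$$

which gives $\Pr(A)\le3/8$. The expected cost is at least $\frac58nD_{k+j_*}=\Omega(\sqrt\kappa D_\epsilon)$. ∎

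**Proof of the fixed-resolution lower bound in Lemma 5.4.** Let the chosen resolution be $R$. If $R<k+j_*$, then $O_1$ is never touched in the preceding instance. The conditional mean of $v_{n+1}$ is then zero, and the mean squared error is at least $8\epsilon^2$. So $R\ge k+j_*$, and each call costs $\Omega(D_\epsilon)$.

To count the calls, use a different instance. Let

$$m=\Big\lfloor\frac{\sqrt\kappa}{16}\ln\frac M\epsilon\Big\rfloor ,$$

and let $l$ be the largest integer with $b_l\ge\sqrt{M\epsilon}$. Place $m$ nodes of amplitude $t=\sqrt{M\epsilon/m}$ in block $l$, with $d=20m^3$ and independent Haar matrices. That block has dimension $\Theta((M/\epsilon)^{1/(2s)})$, which exceeds $20m^4$ in the high-accuracy regime. The problem is $(s,M)$-smooth.

By Lemma A.1(b), in the same regime,

$$tz_m\ge\epsilon\,(M/\epsilon)^{1/4}/\sqrt m\ge2\epsilon .$$

Let $A$ be the event that fewer than $m$ calls are made, and stop the algorithm before its $m$-th call. Lemma A.2 with $q=m$ gives $\epsilon^2\ge4\epsilon^2(\Pr(A)-\frac14)$, so $\Pr(A)\le1/2$. The expected cost is at least

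$$mD_R/2=\Omega\big(\sqrt\kappa\,\log(M/\epsilon)\,D_\epsilon\big).$$

This completes the proof of Lemma 5.4. Dividing $\mathcal C_{\rm fixed}$ by $\mathcal C_{\rm all}=\Theta(\Lambda_sD_\epsilon)$ gives the speedup in Theorem 5.5. ∎
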